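# Minimax Estimation of Label Noise for Every Hypothesis Class and Every Noise Model

Claude

*Autonomous unpublished manuscript*

***Abstract*— Correcting for corrupted labels requires an estimate of the noise, and each known estimator rests on its own sufficient condition. In this paper, we determine exactly when, and up to a logarithm how fast, the noise can be estimated under unrestricted feature distributions. The result covers every hypothesis class, family of transition matrices, constraint on the class priors, and target parameter. The minimax error is governed by an explicit finite-dimensional problem, which the hypothesis class enters only through a finite shattering pattern. For semialgebraic noise models, the rate is therefore a rational power of the sample size, up to logarithms. The proportion of random labels is estimable exactly when one wrong label per instance can be ruled out. With unknown priors, class-wise proportions are estimable exactly when the clean classifier is learnable. More generally, we attach a list size to a noise model and prove that estimating the noise is equivalent to list learning with that size.**

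***Index Terms*— Label noise, list learning, minimax rates, multiclass classification, transition matrix.**

## I. Introduction

Labels gathered from untrained workers are often partly random. Importance reweighting [1], [2] and loss correction [3] remove the resulting bias for general surrogate losses, provided that the noise is known. In practice, it must be inferred from the corrupted data.

Wang, Liu, and Tao [1] studied $m$ classes with an unknown proportion $\gamma$ of uniformly random labels. They showed that
$$\gamma=m\min_{x,k}P(\hat Y=k\mid X=x)\tag{1}$$
as soon as some class is impossible at some instance. They tied the accuracy of this formula to that of estimating the noisy posterior, and left the estimation of class-wise rates open. For $m\ge3$, their condition is weaker than the usual anchor assumption, since it excludes one class rather than all but one. This raises a general question: *how much of the clean labeling must be learnable for a given kind of noise to be estimable?*

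In this paper, we answer this question for unrestricted feature distributions. We define a modulus $\omega$ through an optimization over finite contingency tables, and prove that the minimax error $R_n$ from $n$ examples always satisfies
$$\tfrac12\,\omega\big(1/(10\sqrt n)\big)\le R_n\le\omega\big(O(\log n/\sqrt n)\big).$$
No convexity, invertibility, anchor, or learnability assumption is needed. We then deduce when all surrogate risks can be minimized consistently, settle both noise models of [1] in this setting, and relate noise estimation to list learning.

Section II reviews earlier work, and Section III states the problem. Section IV proves the minimax theorem and applies it. Section V treats list learning, and Section VI concludes.

## II. Related Work in the Literature

Angluin and Laird [4] handled an unknown binary noise rate by comparing hypotheses with the noisy labels. Mixture proportions can be estimated consistently, but at no uniform rate in general [5]. Scott [6] obtained a nearly parametric rate when an anchor set belongs to a VC class. Other guarantees use joint irreducibility [7], smoothness [8], sufficiently scattered posteriors [9], or clusterability [10]. Recently, de Juan *et al.* [11] gave finite-sample guarantees through selective classification. Each of these works analyzes particular assumptions. We give a necessary and sufficient condition, with matching rates, for all assumptions of the form described in Section III.

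Describing minimax rates by a Hellinger modulus goes back to Donoho and Liu [12]. Their modulus compares individual distributions and gives the wrong answer here. If all deterministic labelings are allowed, any two distributions with different $\gamma$ are separated, yet $\gamma$ cannot be estimated uniformly.

Several of our tools are borrowed. The estimator is a minimum-distance rule in the style of Yatracos [13]. Lemma 1 adapts the count of shattered sets used by Alon *et al.* [14] for partial concepts. Describing a *pair* of hypotheses by $O(\log^2n)$ bits is inspired by the clique versus independent set protocol of Yannakakis [15]. The main new ingredient is Lemma 3.

List learnability was characterized by Charikar and Pabbaraju [16]. A link between uniform noise and excluding one label also appears in the hardcore lemmas of Gopalan *et al.* [17]. Theorem 4 uses the hybrid argument by which Vadhan [18] and Kothari and Livni [19] turn refutation into learning.

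## III. Formulation of Noise Estimation

The instance space $\mathcal X$ is taken countable to avoid measurability questions. There are $m\ge2$ clean classes and $\hat m$ observable labels. A clean pair $(X,Y)$ has distribution $D$ and class prior $a$, written as a row vector. Given $(X,Y)$, the label $\hat Y$ is drawn from row $T_Y$ of a stochastic $m\times\hat m$ matrix $T$. We observe $n$ independent copies of $(X,\hat Y)$.

A problem is specified by three arbitrary objects.

1. A family $\mathcal G$ of subsets of $\mathcal X\times[m]$. We require $D(G)=1$ for some $G\in\mathcal G$.
2. A set $\Theta$ of allowed pairs $(a,T)$.
3. A target $\theta(a,T)$ in a metric space, whose distance we write as $|\theta-\theta'|$.

We assume that some $(D,T)$ is allowed. The minimax error $R_n$ is the infimum of all $\varepsilon$ for which some estimator has error at most $\varepsilon$ with probability at least $2/3$, for every allowed $(D,T)$.

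For a class $F$ of clean labelings, $\mathcal G$ consists of their graphs. Several labelers and partial labels are covered by enlarging $\hat m$. Other assumptions are expressed by splitting each class into two copies:

- *Anchor sets.* Suppose that a class is absent from a set $A$ of mass at least $\pi$, taken from a given family. The copy records whether $x\in A$, both copies have the same row of $T$, and $\Theta$ imposes the mass bound.
- *Instance-dependent proportions $\gamma(x)\le\rho$.* The two copies have proportions $0$ and $\rho$, and $G$ allows both wherever it allows the class.

For $B\subseteq[m]$, a labeled sequence is *$B$-admissible* if it lies in a single $G\in\mathcal G$ in which every class of $B$ occurs. When $B=\emptyset$, we simply say *admissible*.

*Definition 1:* A *type* is a pair $\sigma=(S,S')$ of nonempty subsets of $[m]$. A *profile* $\mathcal P$ is a nonempty set of types. It is *$(B,B')$-shattered to depth $N$* if there are instances $x_{\sigma,i}$, for $\sigma\in\mathcal P$ and $i\le N$, with repetitions allowed, such that:

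- every labeling that takes values in $S$ on each block $\sigma=(S,S')$ is $B$-admissible;
- every labeling that takes values in $S'$ on each block is $B'$-admissible.

The profile is *$(B,B')$-free* if this holds for every $N$.

There are finitely many triples $(\mathcal P,B,B')$. Hence, for every $\mathcal G$, there is a least integer $d\ge1$ such that shattering to depth $d$ implies freeness.

We call a set $S$ *free* if $\{(S,S)\}$ is $(\emptyset,\emptyset)$-free. Both sides of every type in a free profile are free sets.

*Remark 1:* An $(\emptyset,\emptyset)$-free profile is $(B,B')$-free whenever $B\subseteq\bigcup S$ and $B'\subseteq\bigcup S'$, the unions being over its types. Indeed, one can start from depth $N+m$ and spend $m$ instances of each block on exhibiting its classes.

Let $H(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. For probability vectors, $\|p-q\|_1\le2H(p,q)$. A *table* $P$ is a probability distribution on $\mathcal P\times[m]$, viewed as a matrix. Its class marginal is $P_Y$, and $PT$ is the corresponding table of noisy labels.

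*Definition 2:* Two pairs $(a,T),(a',T')\in\Theta$ are *$t$-confusable* if the following holds for some $(\operatorname{supp}a,\operatorname{supp}a')$-free profile. There are tables $P$ and $P'$, whose rows $(S,S')$ are supported in $S$ and $S'$ respectively, with
$$H(a,P_Y)\le t,\qquad H(a',P'_Y)\le t,\qquad H(PT,P'T')\le t.\tag{2}$$
The modulus $\omega(t)$ is the supremum of $|\theta(a,T)-\theta(a',T')|$ over $t$-confusable pairs, with $\sup\emptyset=0$.

Thus $\omega$ depends on $\mathcal X$ and $\mathcal G$ only through the finite list of free triples.

## IV. Minimax Estimation of the Noise

We compare competing explanations of the sample by counting noisy labels in the cells of a partition. We need few partitions, chosen without seeing the labels. Moreover, any two explanations must give tables on a free profile in one of them.

### A. Construction of the Partitions

Let $W$ be a finite set of *sites* and $M$ a finite set of *marks*. A set $h\subseteq W\times M$ *avoids* a map $\psi:W\to M$ if $(w,\psi(w))\notin h$ for every $w$.

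*Lemma 1:* Let $|M|=q\ge2$, and let $\mathcal H$ be a nonempty family of subsets of $W\times M$. Suppose that for all $w_1,\dots,w_d\in W$, repetitions allowed, there are marks $k_1,\dots,k_d$ such that no $h\in\mathcal H$ contains every $(w_i,k_i)$. Then there is a set of at most
$$(q|W|+1)^{qd\ln(|W|+1)}$$
maps such that each $h\in\mathcal H$ avoids one of them.

*Proof:* Let $V_0$ be the set of partial maps from $W$ to $M$ whose graphs lie in a member of $\mathcal H$. A family $V\subseteq V_0$ *shatters* $Z\subseteq W$ if every map $Z\to M$ extends to a member of $V$. Let $s(V)$ count the shattered sets. Then $s(V_0)\le(|W|+1)^d$, and $s(V)\ge1$ for nonempty $V$.

Put $V_{w,k}=\{g\in V:g(w)=k\}$. We claim that
$$\sum_{k\in M}s(V_{w,k})\le(q-1)s(V).\tag{3}$$
No $V_{w,k}$ shatters a set containing $w$. If $Z\not\ni w$ is shattered by some of these families, it is shattered by $V$. If it is shattered by all $q$ of them, then $V$ also shatters $Z\cup\{w\}$. Since $q\le2(q-1)$, (3) follows.

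Let $\psi_V(w)$ minimize $s(V_{w,k})$ over $k$, with ties broken in a fixed order. Fix $h\in\mathcal H$ and start from $V=V_0$. While an unvisited site $w$ has $(w,\psi_V(w))\in h$, visit it and replace $V$ by $V_{w,\psi_V(w)}$.

The family $V$ stays nonempty, because it contains the partial map formed by the imposed pairs. By (3), each step multiplies $s(V)$ by at most $1-1/q$. There are therefore at most $qd\ln(|W|+1)$ steps.

On unvisited sites, use the final $\psi_V$. On each visited site $w$, use a mark $k$ with $(w,k)\notin h$. Such a mark exists, by the hypothesis applied to $w,\dots,w$. The resulting map is avoided by $h$. It is determined by the ordered list of visited sites and these marks, which gives the count. □

The next lemma passes from excluding a combination of two marks to excluding a single mark.

*Lemma 2:* Fix a map $(\psi_1,\psi_2):I\times W\to M\times M'$ between finite nonempty sets. There is a set of at most $(|I|+1)^{|M|\ln|W|+1}$ maps, each from $I$ to $M$ or from $W$ to $M'$, with the following property. Suppose that $h\subseteq I\times M$ and $h'\subseteq W\times M'$ satisfy
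$$(i,\psi_1(i,w))\notin h\quad\text{or}\quad(w,\psi_2(i,w))\notin h'\qquad\text{for all }i,w.$$
Then $h$ avoids a map of the first kind, or $h'$ avoids a map of the second kind.

*Proof:* Initially, all sites of $W$ are unresolved. Let $k(i)$ be a most frequent value of $\psi_1(i,\cdot)$ on the unresolved sites, with fixed tie-breaking. If $h$ avoids $i\mapsto k(i)$, stop.

Otherwise, choose $i$ with $(i,k(i))\in h$. Every unresolved $w$ with $\psi_1(i,w)=k(i)$ has $(w,\psi_2(i,w))\notin h'$. Resolve these sites with those marks, and repeat.

Each step resolves at least a $1/|M|$ fraction of the remaining sites. Within $|M|\ln|W|+1$ steps, we have therefore stopped or built a map avoided by $h'$. The sequence of chosen indices determines the output. □

*Lemma 3:* For all $x_1,\dots,x_n$ with $n\ge2$, there is a family $\mathcal C$ of maps from $[n]$ to types, with $\ln|\mathcal C|\le C_m d\log^2n$, that has the following property. For every $B$-admissible labeling $y$ and every $B'$-admissible labeling $y'$ of these instances, some $c\in\mathcal C$ satisfies:

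1. $y_i\in S_i$ and $y_i'\in S_i'$ for all $i$, where $c(i)=(S_i,S_i')$;
2. the range of $c$ is $(B,B')$-free.

*Proof:* It suffices to fix $(B,B')$ and take the union over its $4^m$ values. Use two disjoint copies of $[m]$ as marks, and identify a type $(S,S')$ with the set $S\sqcup S'$. To $(y,y')$ associate the set $h$ that contains, at site $i$, the mark $y_i$ from the first copy and the mark $y_i'$ from the second.

Let $\mathcal P=\{M_1,\dots,M_r\}$ be a profile that is not $(B,B')$-free. Take $[n]^r$ as sites and $M_1\times\dots\times M_r$ as marks, and define
$$h^{\mathcal P}=\{((i_1,\dots,i_r),(k_1,\dots,k_r)):\ k_j\in M_j,\ (i_j,k_j)\in h\text{ for all }j\}.$$
As $(y,y')$ varies, these sets satisfy the hypothesis of Lemma 1. Otherwise, some $d$ sites would admit every assignment of marks. Use their $j$th coordinates as the block for $M_j$. The assignments from the first copy, and those from the second, would then show that $\mathcal P$ is shattered to depth $d$, and hence free.

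Lemma 1 thus gives a map avoided by $h^{\mathcal P}$. Apply Lemma 2, with $I$ the first coordinate and $W$ the remaining ones. It returns an avoided map either on the first coordinate or on the product of the others. After at most $r-1$ applications, we obtain an index $j$ and a map
$$\psi_{\mathcal P}:[n]\to M_j$$
avoided by $h$. Since $r\le4^m$, this map belongs to a family of size $\exp(O_m(d\log^2n))$ that does not depend on $(y,y')$.

Do this for every nonfree profile. Let $c(i)$ be the set of marks that remain after deleting all the marks $\psi_{\mathcal P}(i)$. The number of profiles depends only on $m$, so the size bound holds. No mark of $h$ is deleted, which proves the first property.

Suppose that the range of $c$ were a nonfree profile $\mathcal P$. Its member $M_j$ has lost the mark $\psi_{\mathcal P}(i)$ at every site $i$. Hence $c(i)\ne M_j$ for all $i$, a contradiction. □

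### B. Estimation of $\theta$

*Theorem 1:* There is a constant $C$, depending only on $m$ and $\hat m$, such that for all $\mathcal G,\Theta,\theta$ and all $n\ge2$,
$$\frac12\,\omega\Big(\frac1{10\sqrt n}\Big)\ \le\ R_n\ \le\ \omega\Big(C\sqrt{\frac dn}\,\log n\Big).\tag{4}$$
More generally, error at most $\omega(t)$ is attained with probability $1-\delta$ for
$$t=C\sqrt{(d\log^2n+\log(1/\delta))/n}.$$

*Proof:* *Upper bound.* Build $\mathcal C$ from $X_1,\dots,X_n$. For $c\in\mathcal C$ and a labeling $y$, set
$$P_{c,y}(\sigma,k)=\tfrac1n\#\{i:c(i)=\sigma,\ y_i=k\},\qquad Q_c(\sigma,z)=\tfrac1n\#\{i:c(i)=\sigma,\ \hat Y_i=z\}.$$
Call $(y,a,T)$ *plausible* if $(a,T)\in\Theta$, the labeling $y$ is $(\operatorname{supp}a)$-admissible, its class frequencies are within Hellinger distance $t$ of $a$, and
$$H(Q_c,P_{c,y}T)\le t/2\quad\text{for all }c\in\mathcal C.\tag{5}$$
The estimator returns $\theta(a,T)$ for any plausible triple, and an arbitrary value if there is none.

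Let $Z$ be a sum of independent Bernoulli variables with mean $\mu$. Chernoff's bound and the inequality $z\ln(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$ give
$$\Pr\big(|\sqrt Z-\sqrt\mu|\ge s\big)\le2e^{-s^2}.\tag{6}$$
Given the clean sample, $\mathcal C$ is fixed, and each $nQ_c(\sigma,z)$ is such a sum, with mean $n(P_{c,Y}T)(\sigma,z)$. The clean class counts are binomial. Apply (6) to these $m$ counts and to the at most $4^m\hat m|\mathcal C|$ table entries. A union bound shows that the true triple $(Y,a,T)$ is plausible with probability at least $1-\delta$.

On this event, let $(y',a',T')$ be the selected triple, and take $c$ from Lemma 3 for $(Y,y')$. By (5) and the triangle inequality, the tables $P_{c,Y}$ and $P_{c,y'}$ satisfy (2) on a free profile. The error is therefore at most $\omega(t)$.

*Lower bound.* Let $t=1/(10\sqrt n)$, and take a $t$-confusable pair with witnesses $\mathcal P,P,P'$. We first adjust $P$ to have class marginal exactly $a$, using an extra row $*$:

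- if $P_Y(k)>0$, set $\tilde P(\sigma,k)=a_kP(\sigma,k)/P_Y(k)$;
- if $P_Y(k)=0$, set $\tilde P(*,k)=a_k$.

All other entries are zero. Then $H(\tilde P,P)=H(a,P_Y)\le t$. Define $\tilde P'$ in the same way, with a different extra row $*'$. Stochastic matrices contract $H$, so $H(\tilde PT,\tilde P'T')\le3t$. The $n$-fold products of these two tables are thus within total variation $3t\sqrt n=0.3$.

Let $N$ be a multiple of $m!$, and take instances $x_{\sigma,i}$ witnessing depth $N$. Label each block $\sigma=(S,S')$ independently and uniformly at random, subject to using every class of $S$ exactly $N/|S|$ times. This labeling lies in some $G\in\mathcal G$ in which all classes of $\operatorname{supp}a$ occur.

Define $D$ by first drawing $(\sigma,Y)\sim\tilde P$. If $\sigma\ne*$, let $X=x_{\sigma,i}$, where $i$ is uniform among the indices of that block labeled $Y$. If $\sigma=*$, let $X$ be a fixed instance with $(X,Y)\in G$. For every realization of the labeling, $(D,T)$ is allowed and has target $\theta(a,T)$. Construct $D'$ from $\tilde P'$ likewise, using the same blocks.

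Condition on $n$ draws of rows, clean labels, and noisy labels, none in an extra row. The probability that an index repeats within a block is at most $n^2m/N$. Given no repetition, and averaging over the labeling, the indices are uniform among all choices without repetition. This is because their law is invariant under permutations of each block. In particular, it does not depend on the clean labels and is the same in both constructions.

Now couple the two sequences of rows and noisy labels optimally. When they agree, they contain neither $*$ nor $*'$. The two mixture laws of the observed sample are therefore within total variation $0.3+2n^2m/N$, which is below $1/3$ for large $N$. An estimator with error less than $|\theta(a,T)-\theta(a',T')|/2$ and success probability $2/3$ would distinguish them with advantage $1/3$. Taking the supremum over confusable pairs proves (4). □

*Corollary 1:* Let $\Theta$ be semialgebraic, and let $\theta$ be a bounded semialgebraic map into a Euclidean space. For every $\mathcal G$, either $R_n=0$ for all large $n$, or there are a rational $\alpha\ge0$ and constants $c,C'>0$ such that, for all large $n$,
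$$c\,n^{-\alpha/2}\le R_n\le C'(d\log^2n/n)^{\alpha/2}.$$
For fixed $(\Theta,\theta)$, only finitely many exponents occur as $\mathcal G$ varies.

*Proof:* Confusability is a finite union of projections of semialgebraic conditions. By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. A bounded nonnegative semialgebraic function either vanishes near $0^+$ or is asymptotic to $ct^\alpha$, with $c>0$ and rational $\alpha\ge0$ [20]. Now apply (4). There are only finitely many possible lists of free triples, hence finitely many functions $\omega$. □

### C. Convergence Analysis

The purpose of estimating the noise in [1] is to minimize the clean risk for any surrogate loss. Theorem 1 and its proof show when this can be done uniformly. Write $\Delta_m$ for the simplex of priors.

*Theorem 2:* Let $\Theta=\Delta_m\times\mathcal T$, and let $\omega$ be the modulus of $\theta=a$ in the $\ell_1$ norm.

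1. Suppose that $\omega(t)\le C't^\alpha$ for all $t>0$, with $0<\alpha\le1$. Take a loss $\ell\in[0,1]$ and a class of predictors $f$ such that the sets $\{(x,k):\ell(f(x),k)>\tau\}$, over all $f$ and $\tau$, have VC dimension at most $v$. Then some learner has clean excess risk $O(t^\alpha)$ with probability $1-\delta$, where
$$t=C\sqrt{(d\log^2n+v\log n+\log(1/\delta))/n}.$$
2. If $\omega(0^+)>0$, no learner is uniformly consistent, even for constant predictors and the squared loss.

For semialgebraic $\mathcal T$, one of the two cases holds.

*Proof:* In the first case, we may assume $t\le1$. By Sauer's lemma, there are at most $m(n+1)^v$ index sets $A=\{i:\ell(f(X_i),k)>\tau\}$. Choose an admissible $y'$ and $T'\in\mathcal T$ such that, for every $A$, (5) holds when both tables count only indices in $A$, still divided by $n$. By (6), the truth meets these constraints with probability $1-\delta/2$.

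Take $c$ from Lemma 3 for $(Y,y')$. For nonempty $A$, divide the two restricted tables by $w=|A|/n$. By Remark 1, their class marginals, paired with $T$ and $T'$, are $(t/\sqrt w)$-confusable. The counts of any class in $A$ under $Y$ and $y'$ therefore differ by at most
$$nw\,\omega(t/\sqrt w)\le nC't^\alpha.$$
Integrate over $\tau\in[0,1]$ and sum over $k$. For every $f$, the empirical risks under $Y$ and $y'$ differ by at most $mC't^\alpha$. By the VC inequality, the empirical risk under $Y$ is uniformly within $O(t)$ of the clean risk with probability $1-\delta/2$. Minimizing the empirical risk under $y'$ to accuracy $t$ proves the claim.

In the second case, let $\mathbf e_k$ be the $k$th basis vector. A constant prediction $p\in\Delta_m$ with loss $\|p-\mathbf e_k\|_2^2/2$ has excess risk $\|p-a\|_2^2/2$. A uniformly consistent learner would estimate $a$, contradicting (4). The last assertion follows from the proof of Corollary 1. □

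### D. Two Instantiations

We return to the models of [1]. Let $u$ be uniform on $[m]$, fix $0<\rho<1$, and take
$$T_k=(1-\gamma_k)\mathbf e_k+\gamma_ku,\qquad0\le\gamma_k\le\rho.$$
Each target below has $R_n\ge c/\sqrt n$. This is the usual two-point bound, obtained by fixing $D$ and perturbing a common rate $\rho/2$. The notation $\tilde\Theta$ hides a factor $\log n$ and constants depending on the model.

If $[m]$ is not free, every row of a table on a free profile omits a class. The smallest entry of the corresponding row of $PT$ is then its randomly labeled mass divided by $m$. Hence
$$\sum_kP_Y(k)\gamma_k=m\sum_\sigma\min_z(PT)(\sigma,z),\tag{7}$$
$$P_Y(k)(1-\gamma_k)=\sum_\sigma\Big[(PT)(\sigma,k)-\min_z(PT)(\sigma,z)\Big].\tag{8}$$
Both right sides are Lipschitz in $PT$. Equation (7) is formula (1), with cells in place of instances.

*1) A Common Proportion:*

*Corollary 2:* Let all $\gamma_k$ equal $\gamma$, let the priors be unrestricted, and let $\theta=\gamma$.

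- If $[m]$ is not free, then $R_n=\tilde\Theta(n^{-1/2})$, and the first case of Theorem 2 holds with $\alpha=1$.
- If $[m]$ is free, then $R_n=\rho/2$ for every $n\ge2$, and the second case of Theorem 2 holds.

*Proof:* In the first case, (7) gives $\omega(t)=O(t)$ for $\gamma$, and then (8) gives the same for $a$.

In the second case, use the single type $([m],[m])$. The prior $\mathbf e_1$ with $\gamma=\rho$ is $0$-confusable with the prior $(1-\rho)\mathbf e_1+\rho u$ with $\gamma=0$. Thus $R_n\ge\rho/2$, which a constant estimator attains. The two priors also differ. □

For example, let $m\ge3$, and assume only that classes 1 and 2 are linearly separable in a fixed dimension. Neither the classifier nor the posterior is learnable. Nevertheless, $\gamma$ is estimable at a nearly parametric rate.

*2) Class-Wise Proportions:* The target is $\theta=(a_k\gamma_k)_{k\le m}$, the randomly labeled mass in each class.

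*Corollary 3:* Either $R_n=\tilde\Theta(n^{-1/2})$, or $R_n$ is bounded away from zero.

- With a known prior of full support, the first alternative holds exactly when $[m]$ is not free.
- With unrestricted priors, it holds exactly when no two-element set is free. For a class of labelings, this is finiteness of the Natarajan dimension, and hence PAC learnability.

*Proof:* For a known prior, sufficiency follows from (8). If $[m]$ is free, the rates $\gamma_k=0$ and $\gamma_k=\tau/a_k$ give the same $aT$ for small $\tau>0$, and are $0$-confusable.

For unrestricted priors, suppose that $\{k,l\}$ is free. Start from $a_k=a_l=1/2$ and $\gamma_k=\gamma_l=\rho/2$. Moving a small mass of randomly labeled examples from class $l$ to class $k$ changes $\theta$ but preserves $aT$. So $\omega(0)>0$.

If no two-element set is free, every row has a type $(\{k\},\{l\})$. Let $w,w'$ be its masses in the two tables, and let $e$ be the $\ell_1$ distance between its two noisy rows. If $k=l$, any other entry gives $|w\gamma_k-w'\gamma_k'|\le me$. If $k\ne l$, subtracting entry $l$ from entry $k$ gives
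$$w(1-\gamma_k)+w'(1-\gamma_l')\le e,$$
so $w+w'\le e/(1-\rho)$. Summing over rows and using (2) yields $\omega(t)=O(t)$. □

### E. Discussion

Theorem 1 concerns assumptions on supports, priors, and transition matrices. It does not exploit a prescribed feature density or a smooth posterior, as [8] does. The two sides of (4) differ by a factor of order $\sqrt d\log n$ inside $\omega$, and our constant $C$ is doubly exponential in $m$. The estimator searches over labelings and is not computationally efficient. Theorem 4 below shows what an efficient estimator would imply.

## V. The List Size of a Noise Model

In this section, $\mathcal G$ consists of the graphs of a nonempty class $F$ that is closed under permutations of the labels. Let $\Theta=\Delta_m\times\mathcal T$ with $\mathcal T$ compact. Let $\theta(a,T)=\sum_ka_k\varphi_k(T)$, where the $\varphi_k$ are continuous maps into a Euclidean space.

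The *list size* $L$ is the largest integer in $\{0,\dots,m\}$ such that
$$aT=a'T',\quad|\operatorname{supp}a|\le L,\quad|\operatorname{supp}a'|\le L\quad\Longrightarrow\quad\theta(a,T)=\theta(a',T').$$
It does not depend on $F$.

An $L$-list learner outputs at most $L$ labels per instance, and must include the true one with PAC guarantees. Such a learner exists exactly when the $L$-DS dimension is finite [16]. For finite $m$, the list Sauer lemma of [16] makes this equivalent to finite $L$-Natarajan dimension. By the pigeonhole principle, that says that no set of $L+1$ classes is free.

*Theorem 3:* $R_n\to0$ if and only if $F$ is $L$-list learnable from clean data.

*Proof:* Suppose that a set of $L+1$ classes is free. By permutation closure, the same instances witness freeness of every single type whose sides have at most $L+1$ elements. Maximality of $L$ and Remark 1 give $\omega(0)>0$.

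Conversely, if $R_n\not\to0$, then $\omega(0^+)>0$ by Theorem 1. Take witnesses as $t\to0$, and pass to a convergent subsequence with a fixed profile. In the limit, $PT=P'T'$ and $\theta(P_Y,T)\ne\theta(P'_Y,T')$.

Corresponding rows have equal mass. Since $\theta$ is linear in the prior, some pair of normalized rows $b,b'$ has $bT=b'T'$ and $\theta(b,T)\ne\theta(b',T')$. One of their supports has more than $L$ elements, and it is free. □

Every list size from $1$ to $m$ occurs.

| Noise model | Target | $L$ |
|---|---|---|
| Uniform random labels | $\gamma$ | $m-1$ |
| Random labels uniform on the first $b\ge2$ classes | $\gamma$ | $b-1$ |
| Class-wise proportions | $(a_k\gamma_k)_k$ | $1$ |
| Flips $k\to k+1 \pmod m$ at a common rate $\eta\le\rho<1/2$, with $m\ge3$ | $\eta$ | $1$ |
| Two independent labels, each with uniform noise $\gamma\in[0,1]$ | $\gamma$ | $m$ |

For the first two rows, $\gamma=b\min_{z\le b}(aT)_z$ whenever $|\operatorname{supp}a|<b$, while the uniform prior on $[b]$ hides $\gamma$. The third row follows from the proof of Corollary 3.

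In the fourth row, a pure class determines $\eta$. However, the prior $(1-p,p,0,\dots,0)$ gives a noisy law that is symmetric in $p$ and $\eta$. So uniform noise and pair flipping, each with one parameter, require $(m-1)$-list learning and full learning respectively.

In the last row, the two labels agree with probability $1/m+(1-1/m)(1-\gamma)^2$, so $\omega(t)=O(\sqrt t)$. If $[m]$ is free, the uniform prior with $\gamma$ near $1$ attains this order. The minimax rate is then $\tilde\Theta(n^{-1/4})$.

The necessity in Theorem 3 can also be made algorithmic.

*Theorem 4:* Fix $(\mathcal T,\theta)$ with $1\le L<m$. There is $\varepsilon_0>0$ with the following property. Any estimator that is $\varepsilon_0$-accurate with probability $2/3$ from $n$ examples yields an $L$-list learner for clean data. For error $\varepsilon$ and confidence $1-\delta$, the numbers of examples, estimator calls, and additional arithmetic operations are polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$.

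*Proof:* Choose $aT=a'T'$, with supports of size at most $L+1$ and targets more than $2\varepsilon_0$ apart. Draw $N$ clean examples. For each set $B$ of $L+1$ classes, we build a rule that deletes a label of $B$ at every instance, but never the true label of a sample point. Applying all these rules leaves at most $L$ labels.

If a class of $B$ is missing from the sample, delete it everywhere. Otherwise, choose permutations $\pi,\pi'$ with $\pi(B)\supseteq\operatorname{supp}a$ and $\pi'(B)\supseteq\operatorname{supp}a'$. For any distributions $\mu_k$ on the sample points of class $k\in B$, we can simulate
$$Q=\sum_{k\in B}a_{\pi(k)}\,\mu_k\otimes T_{\pi(k)},\qquad Q'=\sum_{k\in B}a'_{\pi'(k)}\,\mu_k\otimes T'_{\pi'(k)}.$$
Both are allowed noisy distributions, so the estimator gives a test that separates them with advantage $1/3$.

Choose a position uniformly in $[n]$. Fill the earlier positions from $Q$ and the later ones from $Q'$, and fix the test's coins. Let $g(x,z)\in\{0,1\}$ be its output when $(x,z)$ occupies the chosen position. By telescoping, $\mathbb E_Qg-\mathbb E_{Q'}g$ has mean at least $1/(3n)$. It is therefore at least $1/(6n)$ with probability at least $1/(6n)$. We can compute this difference on the sample, so repetition finds such a $g$.

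Define
$$g_k(x)=\sum_z\big(a_{\pi(k)}T_{\pi(k)z}-a'_{\pi'(k)}T'_{\pi'(k)z}\big)g(x,z)\in[-1,1].$$
Then $\sum_k\mathbb E_{\mu_k}g_k\ge1/(6n)$. Also, $\sum_kg_k\equiv0$, because $aT=a'T'$.

Update each $\mu_k$ by multiplicative weights with losses $g_k$. Over $K$ rounds, the average regret is $O(\sqrt{\log N/K})$ [21]. For a suitable $K=O(n^2\log N)$, the averages $\bar g_k$ thus satisfy $\sum_kb_k>0$, where $b_k$ is the minimum of $\bar g_k$ over the sample points of class $k$. Since $\sum_k\bar g_k\equiv0$, every $x$ has some $k\in B$ with $\bar g_k(x)<b_k$. Delete the first such label.

All coin strings for the estimator can be drawn in advance, independently of the sample. The final list function is then specified by $O(nK)$ sample points and $O(nK\log(nN/\delta))$ further bits. It is consistent with the sample. The compression bound [22] gives error $O(nK\log(nN/\delta)/N)$ with probability $1-\delta$, which is at most $\varepsilon$ for polynomial $N$. □

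## VI. Conclusion

Under unrestricted feature distributions, estimating label noise reduces to a finite problem about contingency tables. This determines when estimation is possible and gives its minimax rate up to a logarithm, for every hypothesis class and noise model. It also shows that excluding one class, the device behind (1), is exactly what uniform noise requires. Class-wise noise with unknown priors requires learning the classifier. Whether the logarithm in (4) can be removed, and how the constant should depend on $m$, remain open.

## References

[1] R. Wang, T. Liu, and D. Tao, "Multiclass learning with partially corrupted labels," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 6, 2018.

[2] T. Liu and D. Tao, "Classification with noisy labels by importance reweighting," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 38, no. 3, 2016.

[3] G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu, "Making deep neural networks robust to label noise: A loss correction approach," in *Proc. CVPR*, 2017.

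[4] D. Angluin and P. Laird, "Learning from noisy examples," *Mach. Learn.*, vol. 2, no. 4, 1988.

[5] G. Blanchard, G. Lee, and C. Scott, "Semi-supervised novelty detection," *J. Mach. Learn. Res.*, vol. 11, 2010.

[6] C. Scott, "A rate of convergence for mixture proportion estimation, with application to learning from noisy labels," in *Proc. AISTATS*, 2015.

[7] J. Katz-Samuels, G. Blanchard, and C. Scott, "Decontamination of mutual contamination models," *J. Mach. Learn. Res.*, vol. 20, 2019.

[8] H. Reeve and A. Kabán, "Classification with unknown class-conditional label noise on non-compact feature spaces," in *Proc. COLT*, 2019.

[9] X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama, "Provably end-to-end label-noise learning without anchor points," in *Proc. ICML*, 2021.

[10] Z. Zhu, Y. Song, and Y. Liu, "Clusterability as an alternative to anchor points when learning with noisy labels," in *Proc. ICML*, 2021.

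[11] X. de Juan, S. Mazuelas, Y. Zhu, and C. Scott, "Estimation of the label-noise transition matrix with performance guarantees via selective classification," arXiv:2609.39829, 2026.

[12] D. Donoho and R. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[13] Y. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, 1985.

[14] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," in *Proc. FOCS*, 2021.

[15] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[16] M. Charikar and C. Pabbaraju, "A characterization of list learnability," in *Proc. STOC*, 2023.

[17] P. Gopalan, M. Prabhakaran, and P. Tankala, "Universal hardness from masking channels," arXiv:2611.05296, 2026.

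[18] S. Vadhan, "On learning vs. refutation," in *Proc. COLT*, 2017.

[19] P. Kothari and R. Livni, "Agnostic learning by refuting," in *Proc. ITCS*, 2018, arXiv:1709.03871.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[21] Y. Freund and R. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[22] N. Littlestone and M. Warmuth, "Relating data compression and learnability," Univ. California, Santa Cruz, Tech. Rep., 1986.
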